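# DIVERGENCE OF NEWTON'S METHOD FOR A QUADRATIC AUTOMORPHISM, AND THE CONVERGENCE RADIUS UNDER A LIPSCHITZ HYPOTHESIS ON THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros gave a convergence radius $r^*$ for inexact Newton methods in terms of affine invariant bounds on the second Fréchet derivative. We ask how much can be gained if, in addition, the normalized first derivative is everywhere unipotent, so that the method can never break down. For the Lipschitz form of his hypotheses, with a positive bound on the second derivative at the solution, the worst-case gain over all real normed spaces of dimension $N$ is a factor $1+e^{-\Theta(N)}$. Thus no dimension-free improvement is possible, even for polynomial automorphisms. The proof rests on an explicit quadratic automorphism of $\mathbb R^{15}$, with Jacobian determinant one, for which Newton's method is unbounded from most starting points of a large cube. This map also gives a negative answer to the quadratic case of the homogeneous dependence problem for nilpotent Jacobians.

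2020 *Mathematics Subject Classification*: 65J15, 65H10, 14R15.

*Key words and phrases*: inexact Newton method, radius of convergence, second Fréchet derivative, polynomial automorphism, nilpotent Jacobian.

## 1. Introduction

Let $F$ be a twice continuously Fréchet-differentiable operator between real Banach spaces. Let $x^*$ be a solution of

$$F(x)=0 \tag{1}$$

at which $F'$ is invertible. Suppose that, for some $\lambda\in[0,1]$ and all $x$,

$$\|F'(x^*)^{-1}F''(x^*)\|\le b,\qquad \|F'(x^*)^{-1}[F''(x)-F''(x^*)]\|\le m\|x-x^*\|^\lambda. \tag{2}$$

An *inexact Newton sequence* with forcing bound $c\in[0,1)$ is a sequence satisfying

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n,\qquad \|F'(x_n)^{-1}r_n\|\le c\,\|F'(x_n)^{-1}F(x_n)\|. \tag{3}$$

This is Ypma's affine invariant form [15] of the methods of [4]. Newton's method is the case $c=0$. Argyros [1, Theorem 1] proved that every such sequence converges to $x^*$ if $\|x_0-x^*\|<r^*$, where $r^*$ is the positive root of

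$$\frac{(2\lambda+3-c)m}{(\lambda+1)(\lambda+2)}\,s^{\lambda+1}+\frac{(3-c)b}{2}\,s=1-c. \tag{4}$$

His proof controls $F'(x)^{-1}$ by the Banach lemma, as if $F'$ were about to become singular. For a quadratic operator, however, singularity depends only on the spectra of the operators $F'(x^*)^{-1}F''(x^*)\xi$. It is natural to hope that spectral information could replace the norm bound $b$, or at least enlarge $r^*$ substantially. We test this in the most favourable case, where the space is finite-dimensional and

$$F'(x^*)^{-1}F'(x)-I\quad\text{is nilpotent for every }x. \tag{5}$$

For a quadratic map, (5) says exactly that the Jacobian determinant is constant.

Under hypotheses on the first derivative, optimal radii for Newton's method are known from [9], [12], [14], [6]; see [15], [7] for inexact methods. The optimality proofs use scalar functions with a Newton cycle of period two, such as $s-s|s|/2$. They say nothing about (5), since a scalar function satisfying (5) is affine. The obvious nonlinear maps satisfying (5) are triangular, and on them Newton's method terminates.

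For quadratic maps there is a further obstacle. The *homogeneous dependence problem* [5, Section 7.1] asks whether a homogeneous polynomial map with nilpotent Jacobian must have linearly dependent components. An affirmative answer in degree two would make Newton's method terminate from every starting point for every quadratic map satisfying (5); see Remark 2. De Bondt [2] found counterexamples of higher degree, including cubic ones. The quadratic case is related to Albert's problem on commutative nilalgebras [13], and we know of no earlier counterexample to it.

We construct one in dimension 15 and show that Newton's method fails for it from most starting points of a large cube (Theorem 1). We then prove, for $\lambda=1$, $b>0$, $m\ge0$ and $0\le c<1$, that (5) enlarges the radius $r^*$ by a factor $1+e^{-\Theta(N)}$ in the worst $N$-dimensional normed space (Theorem 2).

## 2. Convergence analysis

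From now on $\lambda=1$, and $b>0$, $m\ge0$, $c\in[0,1)$ are fixed. With $G(x)=x-F'(x)^{-1}F(x)$, condition (3) reads

$$\|x_{n+1}-G(x_n)\|\le c\,\|G(x_n)-x_n\|. \tag{6}$$

Put

$$f(s)=\frac b2s^2+\frac m6s^3,\qquad \psi(s)=sf'(s)-f(s)=\frac b2s^2+\frac m3s^3,\qquad \rho=f'(r^*).$$

Equation (4) becomes $(1+c)\psi(r^*)=(1-c)(1-\rho)r^*$. Hence $0<\rho<1$, and we may set

$$\gamma_*=\frac{\psi(r^*)}{1-\rho}=\frac{1-c}{1+c}\,r^*. \tag{7}$$

We shall use the fact that the norm of a bilinear map on an $\ell_1$ space is the largest norm of its values on pairs of basis vectors.

Let $[p,v]$ denote the determinant of $p,v\in\mathbb R^2$. Write a point $z\in\mathbb R^{15}$ as three scalars $t,u_1,u_2$ and six vectors $p_j,v_j,w_j\in\mathbb R^2$ $(j=1,2)$. Define a homogeneous quadratic map $H$ by its components

$$\begin{aligned}
H_t&=[p_1,w_1]+[p_2,w_2], & H_{u_1}&=[p_2,v_2], & H_{u_2}&=-[p_1,v_1],\\
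H_{p_j}&=u_jv_j+tw_j, & H_{v_j}&=-tp_j, & H_{w_j}&=u_jp_j,
\end{aligned} \tag{8}$$

and let $\Phi(z)=z-H(z)$. We begin with three lemmas.

**LEMMA 1.** *The map $\Phi$ has a polynomial inverse, $\det\Phi'\equiv1$, and $H'(z)$ is nilpotent for every $z$. The fifteen components of $H$ are linearly independent, and $\|H''\|=1$ in the $\ell_1$ norm.*

*Proof.* Let $\Phi_1$ replace $v_j$ by $v_j+tp_j$ and $w_j$ by $w_j-u_jp_j$, leaving the other variables fixed. This is a triangular polynomial automorphism with Jacobian determinant one. It does not change any of the expressions

$$u_jv_j+tw_j,\qquad [p_j,v_j],\qquad [p_j,w_j].$$

Therefore $\Phi=\Phi_2\circ\Phi_1$, where $\Phi_2$ fixes $v_j,w_j$ and applies $I-M$ to $(t,u_1,u_2,p_1,p_2)$. Here $M=M(v,w)$ is the linear map with components $H_t,H_{u_1},H_{u_2},H_{p_1},H_{p_2}$.

The map $M$ sends the $(t,u_1,u_2)$-space into the $(p_1,p_2)$-space, and conversely. With $D_j=[v_j,w_j]$, its square acts on the first space by

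$$(t,u_1,u_2)\mapsto(D_1u_1+D_2u_2,\,-D_2t,\,D_1t). \tag{9}$$

Applying (9) twice gives a multiple of $(0,-D_2,D_1)$, and a third application gives zero. Thus $M^7=0$. So $\Phi_2$ also has a polynomial inverse and Jacobian determinant one, and the same follows for $\Phi$.

By homogeneity, $\det(I-\tau H'(z))=\det\Phi'(\tau z)=1$ for all $\tau$, so $H'(z)$ is nilpotent.

Finally, each monomial in (8) is a product of two different coordinates, has coefficient $\pm1$, and occurs in only one component. This proves the last two assertions. ∎

The pencil (9) is the classical nilpotent pencil that cannot be triangularized, which also underlies Suttles' algebra [11]. Determinants of order two were used as invariants by de Bondt [2]. The new point in (8) is that the parameters of the pencil receive quadratic terms of their own, which the other equations do not detect.

**LEMMA 2.** *There is a Newton sequence $\{z_n\}$ for $\Phi$ with $\|z_n\|\to\infty$.*

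*Proof.* For any sequence write $\dot a_n=a_n-a_{n-1}$. Since $\Phi(z+s)=\Phi(z)+\Phi'(z)s-H(s)$, the point $z_n$ is the Newton iterate of $z_{n-1}$ if and only if

$$z_n=H(z_n)-H(\dot z_n). \tag{10}$$

We solve (10) for all $n\in\mathbb Z$. We use the following identity, valid for any bilinear product:

$$a_na'_n-\dot a_n\dot a'_n=a_{n-1}a'_n+\dot a_na'_{n-1}. \tag{11}$$

Let $\alpha=2^{-1/4}\cos(\pi/8)$ and $\beta=2^{-1/4}\sin(\pi/8)$. Then

$$\alpha+\beta=\sqrt2\,\alpha,\qquad \alpha-\beta=\sqrt2\,\beta,\qquad \alpha^2+\beta^2=1/\sqrt2,\qquad \alpha\beta=1/4.$$

Define $\xi_n=(t_n,u_{1,n},u_{2,n})$ by

$$\xi_0=(\alpha,-\beta/\sqrt2,-\beta),\qquad \xi_1=(\beta,\alpha/\sqrt2,-\alpha),\qquad \xi_{n+2}=-\xi_n.$$

Thus $\dot\xi_0=(\sqrt2\alpha,\beta,-\sqrt2\alpha)$ and $\dot\xi_1=(-\sqrt2\beta,\alpha,-\sqrt2\beta)$. Put

$$\delta_1=1,\qquad \delta_2=-1,\qquad \kappa_{1,n}=-1/\sqrt2,\qquad \kappa_{2,n}=(-1)^{n+1}/2.$$

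Then, for all $n$,

$$\dot u_{j,n}\dot t_{n-1}-\dot t_n\dot u_{j,n-1}=\delta_j, \tag{12}$$

$$\xi_{n+1}=(\kappa_{1,n}\dot u_{1,n}+\kappa_{2,n}\dot u_{2,n},\ -\kappa_{2,n}\dot t_n,\ \kappa_{1,n}\dot t_n). \tag{13}$$

Indeed, the left side of (12) is independent of $n$, because $\dot\xi_{n+1}=-\dot\xi_{n-1}$. At $n=1$ it equals $\sqrt2(\alpha^2+\beta^2)$ for $j=1$ and $-4\alpha\beta$ for $j=2$. It suffices to check (13) for $n=0$ and $n=1$, where its right side is, respectively,

$$\Bigl(\frac{\alpha-\beta}{\sqrt2},\frac{\alpha}{\sqrt2},-\alpha\Bigr)=\xi_1,\qquad \Bigl(-\frac{\alpha+\beta}{\sqrt2},\frac{\beta}{\sqrt2},\beta\Bigr)=-\xi_0.$$

Now fix $j$ and omit it from the notation, so that subscripts denote $n$. Define

$$p_{-1}=(1,0),\qquad p_0=(0,\kappa_0),\qquad p_n=\delta\dot p_{n-1}\quad(n\in\mathbb Z), \tag{14}$$

$$v_n=-t_np_n+\dot t_n\dot p_n,\qquad w_n=u_np_n-\dot u_n\dot p_n. \tag{15}$$

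Equations (15) are precisely the $v$- and $w$-components of (10).

For the $p$-component, let $\Delta=u_nt_{n-1}-t_nu_{n-1}=\dot u_nt_{n-1}-\dot t_nu_{n-1}$. By (15) and (12),

$$u_{n-1}v_n+t_{n-1}w_n=\Delta p_{n-1},\qquad \dot u_nv_{n-1}+\dot t_nw_{n-1}=-\Delta p_{n-1}+\delta\dot p_{n-1}.$$

The sum is $p_n$. By (11), this is the $p$-component of (10).

For the scalar components, (14) gives $[p_{n-1},p_n]=\delta[p_{n-2},p_{n-1}]$ and $[p_n,\dot p_{n-1}]=0$. Hence

$$[p_{n-1},p_n]=\kappa_n,\qquad [\dot p_n,\dot p_{n-1}]=-\kappa_{n-1}.$$

It follows from (15) that

$$[p_{n-1},w_n]=u_{n-1}\kappa_n,\qquad [\dot p_n,w_{n-1}]=-u_{n-1}\kappa_n+\dot u_{n-1}\kappa_{n-1}.$$

The same formulas hold for $v$, with $-t$ in place of $u$. By (11),

$$[p_n,w_n]-[\dot p_n,\dot w_n]=\kappa_{n-1}\dot u_{n-1},\qquad [p_n,v_n]-[\dot p_n,\dot v_n]=-\kappa_{n-1}\dot t_{n-1}.$$

So the three scalar components of (10) reduce to (13).

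For $j=2$, the first coordinates of $p_0,p_1,\dots$ are $0,1,-1,2,-3,5,\dots$, the Fibonacci numbers with alternating signs. Thus $\|z_n\|\to\infty$. ∎

For the next lemma put $\omega=(1+\rho)/2$ and $\chi_k=\max\{0,1-\omega^k\}$ for $k\in\mathbb Z$. Fix an integer $J\ge1$ with $3\omega^J+\rho\le\omega$.

**LEMMA 3.** *Let $\theta\ge1$, let $l\ge0$ be an integer, and suppose that $\sigma_k\ge\theta r^*\chi_{k-l}$ for $0\le k\le L$. Define*

$$\gamma_0=0,\qquad \gamma_k=f'(\sigma_{k-1})\gamma_{k-1}+\psi(\sigma_{k-1}),\qquad \sigma_k^+=c\sigma_k+(1+c)\gamma_k. \tag{16}$$

*Then, for $0\le k\le L$,*

$$\gamma_k\ge\theta^2\gamma_*\chi_{k-l-J},\qquad \sigma_k^+\ge\theta^{2-c}r^*\chi_{k-l-J}.$$

*Proof.* The first inequality is trivial for $k\le l+J$. For larger $k$ we use induction. With $i=k-1-l\ge J$ we have

$$f'(\sigma_{k-1})\ge\rho\chi_i^3,\qquad \psi(\sigma_{k-1})\ge\theta^2\chi_i^3\psi(r^*).$$

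By (7) and the induction hypothesis,

$$\frac{\gamma_k}{\theta^2\gamma_*}\ge\chi_i^3(\rho\chi_{i-J}+1-\rho)=(1-\omega^i)^3(1-\rho\omega^{i-J})\ge1-(3\omega^J+\rho)\omega^{i-J}\ge\chi_{i+1-J}.$$

The second inequality follows from the first, from (7), and from $c\theta+(1-c)\theta^2\ge\theta^{2-c}$. ∎

Our first theorem shows that unbounded Newton sequences for $\Phi$ are not exceptional.

**THEOREM 1.** *Newton's method for the quadratic automorphism $\Phi$ is defined for every starting point. For every $R>0$, the starting points in $V=[-R,R]^{15}$ whose Newton sequence is bounded occupy at most the fraction $120/R$ of the volume of $V$.*

*Proof.* Since $H'(z)z=2H(z)$, Lemma 1 shows that the Newton map is

$$G(z)=-(I-H'(z))^{-1}H(z)=-\sum_{k=0}^{14}H'(z)^kH(z). \tag{17}$$

So the iterate $G^n$ is a polynomial map with integer coefficients and no terms of degree below $2^n$. By Lemma 2 it is not identically zero. Let $P$ be a nonzero component of $G^n$, of degree $d\ge2^n$.

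Choose a term $az^\nu$ of $P$ with $|\nu|=d$ and $a\ne0$. The Fourier coefficient of $P(R\cos\varphi_1,\dots,R\cos\varphi_{15})$ at the frequency $\nu$ is $a(R/2)^d$. Since $|a|\ge1$, we get $\sup_V|P|\ge(R/2)^d$.

The Remez inequality of Brudnyi and Ganzburg [3] states that

$$\sup_V|P|\le\bigl(4N|V|/|E|\bigr)^d\sup_E|P|$$

for a real polynomial $P$ of degree $d$, a convex body $V\subset\mathbb R^N$ and a measurable set $E\subset V$ of positive volume. Apply it to the set $E_K$ of points of $V$ all of whose iterates lie in $[-K,K]^{15}$. This gives $|E_K|/|V|\le120K^{1/d}/R$. Let $n\to\infty$, and then let $K\to\infty$. ∎

Let $\mathcal U_N$ be the class of $C^2$ maps $F$ of a real $N$-dimensional normed space into itself that satisfy (2), with $\lambda=1$, and (5) at a zero $x^*$. All norms are allowed. Let $R_N$ be the supremum of those $R$ for which, whenever $F\in\mathcal U_N$, every sequence (3) with $\|x_0-x^*\|<R$ converges to $x^*$. Our main result is the following.

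**THEOREM 2.** *Let $\lambda=1$, $b>0$, $m\ge0$ and $0\le c<1$. There are positive constants $C_0,C,\mu$, depending only on $b,m,c$, with the following properties.*

(a) *For every $\varepsilon\in(0,1)$ there are $N\le C_0\log(2/\varepsilon)$, a norm on $\mathbb R^N$, a polynomial automorphism $F\in\mathcal U_N$ and a sequence satisfying* (3) *such that*

$$\|x_0-x^*\|=(1+\varepsilon)r^*,\qquad \|x_n\|\to\infty.$$

*The map $F$ is quadratic if $m=0$ and cubic otherwise.*

(b) *For all $N\ge15$,*

$$1+\frac{\rho^N}{2N}\le\frac{R_N}{r^*}\le1+Ce^{-\mu N}. \tag{18}$$

*Proof.* (a) The map will have three parts. The first amplifies the initial error. The second turns the amplified error into a single large pulse. This pulse places the third part, a copy of $\Phi$, on the sequence of Lemma 2.

*The operator.* Give $\mathbb R^3$ the $\ell_1$ norm and the basis $e_i$, with indices taken modulo 3. Define

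$$h(y)=\sum_{i\bmod3}\bigl(f'(y_i)y_{i+1}-f(y_i)\bigr)e_{i+1}.$$

Then $h(0)=0$, $h'(0)=0$, and

$$h''(y)(e_i,e_i)=(my_{i+1}-my_i-b)e_{i+1},\qquad h''(y)(e_i,e_{i+1})=(b+my_i)e_{i+1}.$$

Hence $\|h''(0)\|=b$ and $\|h''(y)-h''(0)\|\le m\|y\|$. Moreover,

$$h(se_i)=-f(s)e_{i+1},\qquad h'(se_i)e_i=-f'(s)e_{i+1},\qquad h'(se_i)e_{i+1}=f'(s)e_{i+1}. \tag{19}$$

An integer $T\ge1$ and a vector $\zeta\in\mathbb R^{15}$ with $\|\zeta\|_1\le1$ will be chosen below. Put $L=JT+1$. Our space consists of the points

$$x=(y^0,\dots,y^L,a_0,\dots,a_T,z),\qquad y^k\in\mathbb R^3,\quad a_j\in\mathbb R,\quad z\in\mathbb R^{15},$$

normed by the maximum of the $\ell_1$ norms of the blocks. Let $F(x)=x-Q(x)$, where $Q_{y^0}=0$, $Q_{a_0}=0$, and for $1\le k\le L$, $1\le j\le T$,

$$Q_{y^k}=h(y^{k-1}),\qquad Q_{a_j}=\frac b2\,a_{j-1}y^L_j,\qquad Q_z=\frac b2H(z)-\frac b4\,a_T^2\,\zeta. \tag{20}$$

The subscript of $y^L_j$ is taken modulo 3.

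We have $F(0)=0$ and $F'(0)=I$. Every block of $Q''(0)$ has norm at most $b$, and only the blocks $Q_{y^k}$ have cubic terms. Thus (2) holds with $x^*=0$. The matrix $Q'(x)$ is block triangular, and its only nonzero diagonal block is $\frac b2H'(z)$. So (5) holds by Lemma 1. Solving for the blocks in order shows that $F$ has a polynomial inverse.

*The sequence.* Start with $y^k=(1+\varepsilon)r^*e_0$ for all $k$, with $a_0=r^*$, and with all other blocks zero. For $0\le n\le T$, the point $x_n$ will have the form

$$y^k=\sigma_ke_n\ \ (\sigma_k\ge0),\qquad a_j=0\ \ (j\ne n),\qquad a_n=A_n>0,\qquad z=0. \tag{21}$$

Its exact Newton iterate $\hat x$ solves $\hat x=Q(x_n)+Q'(x_n)(\hat x-x_n)$. By (19), $\hat y^k=\gamma_ke_{n+1}$, with $\gamma_k$ given by (16). Also $\hat a_0=0$, and

$$\hat a_j=\frac b2\bigl(a_{j-1}\hat y^L_j+\hat a_{j-1}y^L_j-a_{j-1}y^L_j\bigr),\qquad \hat z=\frac b4\,(a_T^2-2a_T\hat a_T)\,\zeta. \tag{22}$$

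Suppose that $n<T$. Since $y^L_{n+1}=y^L_{n+2}=0$, formula (22) gives $\hat a_{n+1}=\frac b2\gamma_LA_n$, all other $\hat a_j$ equal to zero, and $\hat z=0$.

Obtain $x_{n+1}$ from $\hat x$ by replacing each $\hat y^k$ with $\sigma_k^+e_{n+1}$. The change in this block has norm

$$c(\sigma_k+\gamma_k)=c\,\|\hat y^k-y^k\|_1.$$

So (6) holds, and $x_{n+1}$ again has the form (21).

Put $\theta_n=(1+\varepsilon)^{(2-c)^n}$. By induction, Lemma 3 applies at step $n<T$ with $\theta=\theta_n$ and $l=nJ$. Since $L-(n+1)J\ge1$, it gives $\gamma_L\ge\theta_n^2\gamma_*(1-\omega)$. With $\eta=\frac b2\gamma_*(1-\omega)$ we obtain

$$\log A_T\ge\log r^*+T\log\eta+(2-c)^{T-1}\log(1+\varepsilon).$$

Take $T=\lceil C_1\log(2/\varepsilon)\rceil$, where $C_1=C_1(b,m,c)$ is large. Since $\log(1+\varepsilon)\ge\varepsilon/2$, the last term is then at least $(2-c)^{T/2-1}$, which dominates the others. We can therefore ensure that

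$$b^2A_T^2\ge8\|z_0\|_1,$$

where $z_0$ is the starting point in Lemma 2. The number $A_T$ does not depend on $\zeta$, so we may now set $\zeta=8z_0/(b^2A_T^2)$.

From $n=T$ on, take exact Newton steps. By (22), all blocks $a_j$ of $x_{T+1}$ vanish, and its last block is $\frac b4A_T^2\zeta=\frac2bz_0$. The blocks $a_j$ remain zero afterwards. The last block therefore follows Newton's method for

$$z-\frac b2H(z)=\frac2b\,\Phi\Bigl(\frac b2z\Bigr).$$

Hence the last block of $x_{T+1+n}$ is $\frac2bz_n$, and $\|x_n\|\to\infty$. The dimension is $3(L+1)+T+16\le C_0\log(2/\varepsilon)$.

(b) Adjoining a coordinate on which $F$ is the identity shows that $R_{N+1}\le R_N$. The map $z\mapsto\Phi(bz)/b$ with the $\ell_1$ norm shows that $R_{15}<\infty$. For large $N$, apply (a) with $\varepsilon=2e^{-N/C_0}$. Together these facts give the upper bound.

For the lower bound let $F\in\mathcal U_N$ and $s=\|x-x^*\|>0$. By (2), the operator $I-F'(x^*)^{-1}F'(x)$ has norm at most $f'(s)$. By (5), its $N$th power vanishes. Therefore

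$$\|F'(x)^{-1}F'(x^*)\|\le\sum_{k=0}^{N-1}f'(s)^k.$$

As in [1, Lemma 2],

$$G(x)-x^*=F'(x)^{-1}\int_0^1\tau F''(x^*+\tau(x-x^*))(x-x^*)^2\,d\tau.$$

It follows that $\|G(x)-x^*\|\le s\,q_N(s)$, where

$$q_N(s)=\frac{\psi(s)}s\sum_{k=0}^{N-1}f'(s)^k.$$

By (6), an inexact step from $x$ multiplies the error by at most $c+(1+c)q_N(s)$.

The polynomial $q_N$ has nonnegative coefficients and degree at most $2N$. By (7), $(1+c)q_N(r^*)=(1-c)(1-\rho^N)$. So for $s\le(1+\rho^N/(2N))r^*$,

$$c+(1+c)q_N(s)\le c+(1-c)e^{\rho^N}(1-\rho^N)<1.$$

The errors decrease geometrically, which proves the lower bound in (18). ∎

## 3. Applications

**Remark 1.** For the maps of Theorem 2(a), the operator

$$F'(0)^{-1}F''(0)\xi=\lim_{\tau\to0}\frac{F'(\tau\xi)-I}{\tau}$$

is nilpotent for every $\xi$. Thus the norm bound $b$ in [1, Theorem 1] cannot be replaced by a bound on spectral radii. For $\lambda=1$ and $b>0$, knowing that these spectra are trivial and that $F$ is globally invertible yields no larger radius valid in all finite-dimensional normed spaces. This applies, for instance, to the value $r^*=0.411254\ldots$ computed in [1] from $b=1$, $m=e$, $c=0$.

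**Remark 2.** Lemma 1 answers the quadratic homogeneous dependence problem in the negative. A counterexample of this kind is necessary for a result such as Theorem 1.

To see this, let $H$ be any homogeneous quadratic map on $\mathbb R^N$ with nilpotent derivative. Suppose that $\ell\circ H=0$ for a nonzero linear functional $\ell$. As in (17), one Newton step for $z-H(z)$ lands in $\ker\ell$. The restriction of $H$ to $\ker\ell$ is a map of the same kind. So if dependence holds in all dimensions up to $N$, Newton's method terminates in at most $N$ steps.

This is the case for $N\le4$. There Meisters and Olech [8] proved that nilpotence of $H'$ forces every product of $N$ values of $H'$ to vanish, so the values of $H$ cannot span $\mathbb R^N$.

In algebraic terms, the map (8) defines a commutative algebra $\mathcal A$ of dimension 15, with product $H''(z,z')$. Every multiplication operator of $\mathcal A$ is nilpotent, and yet $\mathcal A^2=\mathcal A$. The algebra is not power-associative, since otherwise $G^n$ would vanish identically for $2^n>15$. It therefore does not settle Albert's original problem (see [10], [13]).

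**Remark 3.** A quadratic map satisfies the second condition in (2) with $m=0$ for every $\lambda$. So Theorem 2 covers all Hölder exponents when $m=0$. We do not treat $\lambda<1$ with $m>0$, or $b=0$. We also leave open the exact exponential rate in (18), and the least dimension in which Newton's method can fail for a quadratic automorphism. By Remark 2 and Lemma 2, that dimension lies between 5 and 15.

The norm in Theorem 2(a) is polyhedral. We close with an example showing that the gain is also bounded in Euclidean spaces of large dimension.

**Example.** Let $c=m=0$, so that $r^*=2/(3b)$. On the Euclidean space $\mathbb R^{T+1}\times\mathbb R^{15}$ put

$$F(a,z)=\Bigl(a_0,\ a_1+\frac b2a_0^2,\ \dots,\ a_T+\frac b2a_{T-1}^2,\ z-\tau H(z)+\frac b4a_T^2\zeta\Bigr),$$

where $\tau\|H''\|_2=b/2$ and $\|\zeta\|_2\le1$. This is a quadratic automorphism satisfying (5). Its second derivative has norm at most $b$, because

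$$\|F''((a,z),(a',z'))\|_2^2\le b^2\sum_{j<T}a_j^2a_j'^2+\frac{b^2}4\bigl(|a_Ta'_T|+\|z\|_2\|z'\|_2\bigr)^2\le b^2\|(a,z)\|_2^2\,\|(a',z')\|_2^2.$$

If the only nonzero coordinate is $a_j=s$ with $j<T$, one Newton step leaves only $a_{j+1}=bs^2/2$. Starting from any $a_0>2/b$, these values increase without bound as $T$ grows. For large $T$ we can therefore choose $\zeta$ so that step $T+1$ arrives at $(0,z_0/\tau)$, from which the iterates diverge by Lemma 2. Hence no radius larger than $2/b=3r^*$ is valid for all quadratic automorphisms of Euclidean spaces satisfying (2).
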